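\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\htop}{h_{\rm top}}

\begin{document}

\title{Reservoir kernels and Kolmogorov--Sinai entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal rate at which analytic fading memory filters can be learnt from one input/output trajectory is determined for every bounded stationary ergodic input. Suppose that the filters forget at the exponential rate $\gamma$ and that the outputs are observed in Gaussian noise. The best exponent $\beta$ for which a prediction error $t^{-\beta}$ can be guaranteed, at all times $t$ outside a set of density zero, is $\gamma/(2\gamma+h)$, where $h$ is the Kolmogorov--Sinai entropy of the input. No mixing is assumed and no dimension enters. Ridge regressions with the Volterra reservoir kernel reach this exponent without knowledge of $\gamma$ or $h$. The exponent rises to $\gamma/h$ for precise outputs. When $h$ is infinite, an asymptotic version of the law holds, with the entropy measured at the resolution given by the radius of analyticity. For worst-case inputs in a shift-invariant set, the topological entropy determines both the optimal mean squared error and the smallest dimension of a reservoir whose linear readouts approximate all these filters.
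\end{abstract}

\begin{IEEEkeywords}
Reservoir computing, fading memory, Volterra series, kernel ridge regression, optimal learning rates, ergodic processes, Kolmogorov--Sinai entropy, topological entropy.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ading} memory filters~\cite{BoydChua} are the standard model for input/output systems whose present response depends only weakly on the remote past. {\bfi Reservoir computing (RC)}~\cite{Maass,JaegerHaas} learns them by feeding the input to a fixed state-space system and regressing the output linearly on the states. Much of its theory concerns universality, that is, the possibility of approximating every fading memory filter in this way~\cite{ESNuniv,SigSAS}.

Gonon, Grigoryeva, and Ortega~\cite{GGO} brought this program to a particularly clean form. Their {\bfi Volterra reservoir} is a single infinite-dimensional system whose state contains all monomials in all past inputs. The inner product of two states, the {\bfi Volterra reservoir kernel}, obeys a scalar recursion and is a universal kernel. One can therefore fit a Volterra series without first choosing a number of lags or a degree. This has been exploited in~\cite{NGRC} for the forecasting of chaotic systems.

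Universality does not say how many observations are needed, or whether another method would need fewer. In static regression the answer is Stone's theorem~\cite{Stone}: a function of smoothness $s$ in $D$ variables can be learnt from $t$ observations with error $t^{-s/(2s+D)}$, and no faster. A dynamic analog faces two obstacles. A filter has infinitely many variables, so there is no evident candidate for $D$. Moreover, the covariates are overlapping windows of one sequence, which is often deterministic and need not have any mixing property. {\it This paper shows that the role of the dimension is taken by the entropy of the input, and that the Volterra kernel reaches the resulting rate.}

\subsection{The Results}

We work with the analytic filters that motivate the construction in~\cite{GGO}, and we assume that inputs more than $k$ steps old affect the output by $O(e^{-\gamma k})$. Every contractive analytic state-space system, of any dimension, defines such a filter. Section~\ref{sec:main} contains three results.
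\begin{enumerate}[label={\bf (\roman*)}]
\item For every bounded stationary ergodic input with Kolmogorov--Sinai entropy $h$, the optimal exponent of the prediction error is
\begin{equation}\label{eq:law}
\frac{\gamma}{2\gamma+h}.
\end{equation}
We call this the {\bfi entropy law} (Theorem~\ref{thm:law}). One forecaster, built from Volterra kernel ridge regressions, reaches it for all inputs and all $\gamma$. For any forecaster and any larger exponent, there is a fixed filter on which that forecaster fails at almost all times. The theorem also covers decreasing noise levels, for which the exponent grows up to $\gamma/h$.
\item If the filters are holomorphic within a distance $r$ of the real inputs, the optimal exponent is positive for every input, including white noise. As $r\to0$, it is asymptotic to \eqref{eq:law} with $h$ replaced by the entropy at resolution $r$ (Theorem~\ref{thm:radius}).
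\item If the inputs range over a shift-invariant set with topological entropy $\htop$, the worst-case root mean squared error has exponent $\gamma/(2\gamma+\htop)$. The smallest reservoir whose linear readouts approximate all the filters to accuracy $\Delta$ has dimension about $\Delta^{-\htop/\gamma}$ (Theorem~\ref{thm:top}).
\end{enumerate}
In particular, {\it the optimal learning exponent is an isomorphism invariant of the input process}. It does not depend on the number of input channels, the dimension of an attractor, or the regularity of the map through which the attractor is observed.

The reason is the following. An error $t^{-\beta}$ requires a number $k$ of lags proportional to $\log t$. Resolving the input windows to that accuracy could take superpolynomially many cells. For an analytic filter it is enough to resolve them at a {\it fixed} scale $\delta$, which takes about $e^{hk}$ cells, and to use on each cell a Taylor polynomial of degree $\eta k$. The ratio $\eta$ tends to zero with $\delta$, and so does the exponential growth rate of the number of Taylor coefficients. The same count applies to the states of the Volterra reservoir, so the kernel benefits from these cells without having to find them.

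Earlier quantitative results in RC are upper bounds. They include risk bounds for weakly dependent data~\cite{Risk} and approximation bounds for random reservoirs on Sobolev-type and Barron-type classes~\cite{Approx,InfDim}. Optimal rates for learning from one trajectory are known for finite-dimensional covariates under stability or mixing hypotheses~\cite{ZSM,ZT}; see~\cite{KVR,WT} for recent work on that problem. Pan, Hutter, and B\"olcskei~\cite{PHB} computed the metric entropy of Lipschitz fading memory classes on unrestricted inputs. It grows superpolynomially, even when the memory decays exponentially. In chaotic forecasting, the classical scaling of the error with the sample size involves the attractor dimension~\cite{FS}. We know of no earlier result that identifies the optimal rate for filters driven by general real-valued ergodic inputs.

The closest precedent comes from information theory. For a finite alphabet, Wyner and Ziv~\cite{WZ} and Ornstein and Weiss~\cite{OW} showed that a block of length $k$ recurs after about $e^{hk}$ steps, which suggests \eqref{eq:law} in that case. Our Lemma~\ref{lem:rec} adapts the conditional probability argument for return times (see also~\cite{Kont}) to approximate returns of real sequences. That smoothness makes the complexity below a fixed scale negligible is a principle familiar from Yomdin's work on volume growth~\cite{Yomdin}, although none of his results is needed here. We also use a ridge regression identity of Zhdanov and Kalnishkan~\cite{ZK} and the idea of stacked regressions~\cite{Breiman}.

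\subsection{Notation, setup, and preliminary discussion}

\noindent{\bf Sequences.} Inputs take values in $Q=[-1,1]^d$. The symbol $\|\cdot\|$ stands for Euclidean and Hilbert norms. {\it Diameters are always measured in the maximum norm.} For $\bz\in Q^{\Z}$, we write $\bz^t=(\ldots,\bz_{t-1},\bz_t)\in Q^{\Z_-}$ for the history at time $t$. The map $\pi_k:Q^{\Z_-}\to Q^k=[-1,1]^{dk}$ keeps the last $k$ entries, which we call a {\bfi window}. A causal and time-invariant filter with scalar output is identified with its functional $H:Q^{\Z_-}\to\R$, so that its output at time $t$ is $H(\bz^t)$. A statement holds {\bfi for most $t$} if it fails for only $o(T)$ of the times $1\le t\le T$.

\medskip\noindent{\bf The Volterra reservoir kernel.} Fix $\tau=1/(3\sqrt d)$ and let $0<\lambda\le1/4$. For $\bu\in Q$, put $\widetilde\bu=\bigoplus_{i\ge0}\tau^i\bu^{\otimes i}$. The state of the Volterra reservoir of~\cite{GGO} is the orthogonal sum
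\begin{equation}\label{eq:Phi}
\Phi_\lambda(\bz)=1\oplus\bigoplus_{l\ge1}\lambda^l\,\widetilde\bz_0\otimes\cdots\otimes\widetilde\bz_{-l+1},\qquad\bz\in Q^{\Z_-}.
\end{equation}
Given inputs $\bz_1,\bz_2,\ldots$, we set $\phi_t=\Phi_\lambda(\ldots,\mathbf 0,\mathbf 0,\bz_1,\ldots,\bz_t)$. As shown in~\cite{GGO}, the kernel values $K_{s,t}=\langle\phi_s,\phi_t\rangle$ satisfy
\begin{equation}\label{eq:recursion}
K_{s,t}=1+\frac{\lambda^2K_{s-1,t-1}}{1-\tau^2\langle\bz_s,\bz_t\rangle},\qquad K_{s,0}=K_{0,t}=\frac1{1-\lambda^2}.
\end{equation}

\medskip\noindent{\bf Entropy.} Let $\bZ=(\bZ_t)_{t\in\Z}$ be a stationary ergodic process in $Q$. For a finite Borel partition $\cP$ of $Q$, let $h(\cP)$ be the entropy rate, in natural units, of the sequence of cells visited by $\bZ$. The {\bfi Kolmogorov--Sinai entropy} and the {\bfi entropy at resolution $\delta$} (compare~\cite{GW}) are
\begin{equation*}
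h=\sup_{\cP}h(\cP)\in[0,\infty],\qquad h_\delta=\inf\{h(\cP)\mid\text{all cells of $\cP$ have diameter at most }\delta\}<\infty.
\end{equation*}
They satisfy
\begin{equation}\label{eq:hfacts}
h_\delta\uparrow h\ \text{ as }\delta\downarrow0,\qquad h_\delta\le h_{\delta/c}\le h_\delta+d\log c\ \text{ for integers }c\ge1.
\end{equation}
Indeed, $h(\cP)-h(\cP')$ is at most the conditional entropy of $\cP$ given $\cP'$, which tends to zero with the diameter of $\cP'$~\cite[Theorem 4.12 and proof of Theorem 8.3]{Walters}. The last inequality follows by cutting each cell into $c^d$ pieces.

We use the Shannon--McMillan--Breiman theorem~\cite{Shields} in the following form: if $g>h(\cP)$, then almost surely, for all large $k$, the cell of $\cP^k$ that contains $\pi_k\bZ^0$ has probability at least $e^{-gk}$.

For a nonempty closed shift-invariant set $\Sigma\subset Q^{\Z}$, we denote by $\htop$ the {\bfi topological entropy} of the shift on $\Sigma$. Two facts are needed~\cite[Chapters 7 and 8]{Walters}. First, if $g>\htop$ and $\delta>0$, then for large $k$ the windows of length $k$ of $\Sigma$ are covered by at most $e^{gk}$ sets of diameter at most $\delta$. Second, $\htop$ is the supremum of $h$ over the stationary ergodic processes with paths in $\Sigma$ (the variational principle).

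\section{The learning rate of a Volterra series}\label{sec:main}

\subsection{Analytic filters and the learning problem}

For $0<r\le1$, let $\Omega_r=\{\zeta\in\mathbb C\mid\operatorname{dist}(\zeta,[-1,1])<r\}$. Given a functional $H$, define $H_k:Q^k\to\R$ by $H_k(\bu)=H(\ldots,\mathbf0,\mathbf0,\bu)$. For $\gamma>0$, the class $\cA(\gamma,r)$ consists of the functionals for which there is a constant $C$ such that, for all $k\ge1$,
\begin{enumerate}[label={\bf (\alph*)}]
\item $H_k$ extends to a holomorphic function on $\Omega_r^{dk}$ that is bounded by $C$;
\item $|H(\bz)-H_k(\pi_k\bz)|\le Ce^{-\gamma k}$ for all $\bz\in Q^{\Z_-}$.
\end{enumerate}
The least such $C$ is denoted by $\|H\|_{\gamma,r}$. The elements of $\cA(\gamma)=\bigcup_r\cA(\gamma,r)$ are the {\bfi analytic filters with forgetting rate $\gamma$}.

For example, consider a system $\mathbf x_t=F(\mathbf x_{t-1},\bz_t)$, $y_t=f(\mathbf x_t)$ on a compact convex set $\mathcal X\subset\R^N$. Suppose that $F$ and $f$ are real analytic near their domains and that $\|D_{\mathbf x}F\|\le e^{-\gamma}$. Contractivity gives {\bf (b)}. On a complex neighborhood of $\mathcal X\times Q$, the extension of $F$ is still a contraction in $\mathbf x$ and is Lipschitz in $\bz$. It therefore preserves a small complex neighborhood of $\mathcal X$ when the inputs lie in $\Omega_r^d$ and $r$ is small, which gives {\bf (a)}. In particular, $\cA(\gamma)$ contains all $\tanh$ echo state networks whose connectivity matrix has norm at most $e^{-\gamma}$.

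The learner observes the inputs and the outputs
\begin{equation}\label{eq:model}
Y_t=H(\bZ^t)+\sigma t^{-a}\xi_t,\qquad t\ge1,
\end{equation}
where $\sigma>0$, $a\ge0$, and the $\xi_t$ are independent standard Gaussian variables, independent of $\bZ$. The usual model is $a=0$. Larger values of $a$ describe precise measurements. A {\bfi forecaster} is a sequence of measurable functions $\widehat Y_t$ of $\bZ^t$ and $Y_1,\ldots,Y_{t-1}$. Its error is $e_t=\widehat Y_t-H(\bZ^t)$. It {\bfi attains the exponent $\beta$} on a class of filters if, for every $H$ in the class,
\begin{equation*}
\text{almost surely,}\quad|e_t|\le t^{-\beta}\ \text{ for most }t.
\end{equation*}
Exceptional times are allowed because ergodicity gives no rate for the frequency of atypical windows. Mean squared errors are treated in Theorem~\ref{thm:top}.

\subsection{The Volterra forecaster}

Time is divided into epochs $I_n=\{n+1,\ldots,2n\}$. {\it Throughout the paper, $n=2^j$ with $j\ge1$.} For $t\in I_n$, let $\mathcal K_t$ be the Gram matrix of the times $n<s<t$, and let $\mathbf k_t=(K_{s,t})_s$ and $\mathbf y_t=(Y_s)_s$ be indexed by the same times. The ridge prediction with penalty $\alpha>0$ and its {\bfi leverage} are
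\begin{equation}\label{eq:ridge}
p_t=\mathbf k_t^\top(\mathcal K_t+\alpha\mathbb I)^{-1}\mathbf y_t,\qquad
\ell_t=\alpha^{-1}\big(K_{t,t}-\mathbf k_t^\top(\mathcal K_t+\alpha\mathbb I)^{-1}\mathbf k_t\big).
\end{equation}
The leverage depends only on the inputs. The hyperparameters are handled by a second regression. Fix an enumeration $(\lambda_i,q_i)_{i\ge1}$ of the rational pairs in $(0,1/4]\times(0,\infty)$. The {\bfi Volterra forecaster} sets $\widehat Y_1=\widehat Y_2=0$ and, at time $t\in I_n$, proceeds as follows, with $m=\lceil\sqrt j\,\rceil$.
\begin{enumerate}[label={\bf \arabic*.}]
\item For each $i\le m$, compute $p_{i,t}$ and $\ell_{i,t}$ from \eqref{eq:recursion} and \eqref{eq:ridge} with $\lambda=\lambda_i$ and $\alpha=n^{-q_i}$. Let $\phi'_t\in\R^m$ be the vector of these predictions, each clipped to $[-j,j]$.
\item Record the {\bfi type} of $t$, which is the set of pairs $(i,l)$ with $i\le m$, $0\le l\le j$, and $\ell_{i,t}\le2^{-l}$.
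\item Fit a linear ridge regression of $Y_s$ on $\phi'_s$, with penalty $n^{-j}$, over the earlier times $s\in I_n$ of the same type. Evaluate it at $\phi'_t$ and clip the result to $[-j,j]$ to obtain $\widehat Y_t$.
\end{enumerate}
The procedure uses no information about the filter, the noise, or the law of the input. Its cost is polynomial in the sample size.

\subsection{The Volterra kernel is optimal}

Put
\begin{equation*}
\chi(x)=\min\Big\{\frac{1+2a}{2\gamma+x},\ \frac1x\Big\},\qquad x\in[0,\infty],
\end{equation*}
with $1/0=\infty$ and $\chi(\infty)=0$. Then $\gamma\chi(h)$ equals $\gamma/(2\gamma+h)$ if $a=0$, and it equals $\gamma/h$ if $a\ge\gamma/h$.

\begin{theorem}[The entropy law]\label{thm:law}
Let $\bZ$ be a stationary ergodic process in $Q$ with Kolmogorov--Sinai entropy $h\in[0,\infty]$, and let $\gamma>0$.
\begin{enumerate}[label={\bf (\roman*)}]
\item The Volterra forecaster attains on $\cA(\gamma)$ every exponent $0<\beta<\gamma\chi(h)$.
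\item For every forecaster and every $\beta>\gamma\chi(h)$, there is $H\in\cA(\gamma)$ such that, almost surely, $|e_t|>t^{-\beta}$ for most $t$.
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{app:law} contains the proof.

\begin{remark}
In {\bf (ii)}, the forecaster may know $\gamma$, $\sigma$, $a$, and the law of $\bZ$. The proof of {\bf (i)} uses only that the $\xi_t$ are centered, have variance at most one, and are independent of each other and of $\bZ$. It also allows $\sigma=0$. It shows, moreover, which part of the Volterra series the data can resolve: after $t$ observations, about $\chi(h)\log t$ lags matter, and a degree proportional to this number suffices.
\end{remark}

\subsection{Inputs with infinite entropy}

If $h=\infty$, no positive exponent is valid on the whole of $\cA(\gamma)$. Positive exponents reappear once the radius $r$ is fixed. Let $\beta^*(\gamma,r)$ be the supremum of the exponents that some forecaster attains on $\cA(\gamma,r)$.

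\begin{theorem}[The entropy law at finite resolution]\label{thm:radius}
Let $a=0$ and $\gamma>0$. For every stationary ergodic process in $Q$, the number $\beta^*(\gamma,r)$ is positive, and
\begin{equation}\label{eq:radius}
\beta^*(\gamma,r)=(1+o(1))\,\frac{\gamma}{2\gamma+h_r}\qquad\text{as }r\to0.
\end{equation}
For every input, the Volterra forecaster attains on $\cA(\gamma,r)$ an exponent $(1-o(1))\,\gamma/(d\log(1/r))$.
\end{theorem}
\noindent Appendix~\ref{app:radius} contains the proof. Together with Theorem~\ref{thm:law}, this shows that the Volterra forecaster matches \eqref{eq:radius} both when $h<\infty$ and when $h_r\sim d\log(1/r)$. In the intermediate cases our proof uses a piecewise polynomial forecaster.

\subsection{Worst-case inputs and the size of a reservoir}

Let $\Sigma\subset Q^{\Z}$ be nonempty, closed, and shift-invariant. By a {\bfi reservoir of dimension $N$} we mean a system $\mathbf x_t=F(\mathbf x_{t-1},\bz_t)$, with states in a subset of $\R^N$, that has a unique solution $\mathbf x_t=H^F(\bz^t)$ for each input, with $H^F$ continuous in the product topology. Let $N_{\gamma,r}(\Delta)$ be the smallest dimension of a reservoir with the following strong universality property: for every $H$ with $\|H\|_{\gamma,r}\le1$, there is $\bW\in\R^N$ such that
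\begin{equation*}
\sup_{\bz\in\Sigma}\big|H(\bz^0)-\langle\bW,H^F(\bz^0)\rangle\big|\le\Delta.
\end{equation*}

\begin{theorem}[The topological entropy law]\label{thm:top}
Let $\Sigma$ have topological entropy $\htop<\infty$, let $a=0$ and $\gamma>0$, and write $R_T=T^{-1}\sum_{t\le T}\E e_t^2$.
\begin{enumerate}[label={\bf (\roman*)}]
\item If $\beta<\gamma/(2\gamma+\htop)$, the Volterra forecaster satisfies $R_T=O(T^{-2\beta})$ for all $\bz\in\Sigma$ and $H\in\cA(\gamma)$. If $\beta>\gamma/(2\gamma+\htop)$, then for every forecaster there are $\bz\in\Sigma$ and $H\in\cA(\gamma)$ such that $R_T\ge T^{-2\beta}/2$ for all large $T$.
\item For every $0<r\le 1$, $\displaystyle\limsup_{\Delta\to0}\frac{\log N_{\gamma,r}(\Delta)}{\log(1/\Delta)}\le\frac{\htop}\gamma$, and
\begin{equation*}
\lim_{r\to0}\,\liminf_{\Delta\to0}\frac{\log N_{\gamma,r}(\Delta)}{\log(1/\Delta)}=\frac{\htop}\gamma.
\end{equation*}
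The upper bound is realized by a delay line together with an orthogonal projection of the truncated Volterra state.
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{app:top} contains the proof.

\section{Illustrations}

\noindent{\bf Observations of a dynamical system.} Let $\bZ_t=\omega(\varphi^t(x))$, where $\varphi$ is an invertible ergodic measure-preserving map and $\omega$ is any measurable map into $Q$. Then $h$ is at most the entropy of $\varphi$, with equality if the observations determine $x$. For a $C^1$ diffeomorphism of a compact manifold, this entropy is at most the sum $\Lambda_+$ of the positive Lyapunov exponents~\cite{Ruelle}. For $a=0$, the Volterra forecaster thus attains every exponent below $\gamma/(2\gamma+\Lambda_+)$. Stable and neutral directions cost nothing, and no embedding condition is required. Quasi-periodic signals with any number of frequencies have the parametric exponent $1/2$. The logistic map $z\mapsto1-2z^2$ with its arcsine law has the same exponent as a fair coin, namely $\gamma/(2\gamma+\log2)$.

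\medskip\noindent{\bf Path continuation.} Suppose that a scalar stationary ergodic signal satisfies $Z_{t+1}=H(\bZ^t)$ for some unknown $H\in\cA(\gamma)$. Apply Theorem~\ref{thm:law}{\bf (i)} with $Y_t=Z_{t+1}$, $\sigma=0$, and $a$ large. The one-step forecasting error is then at most $t^{-\beta}$ for most $t$, for every $0<\beta<\gamma/h$. When $h=0$, it is smaller than any power of $t$ at most times.

\medskip\noindent{\bf White noise.} If the $\bZ_t$ are independent with a density bounded by $M$, a set of diameter $r$ has probability at most $Mr^d$. Hence $h_r=d\log(1/r)+O(1)$. The optimal exponent is asymptotic to $\gamma/(d\log(1/r))$, and the Volterra forecaster matches it.

\section{Conclusions}

For analytic filters with exponentially fading memory, the optimal learning exponent depends on the input only through its entropy, and the Volterra reservoir kernel reaches it. The topological entropy likewise fixes the number of states needed for strong universality with linear readouts.

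The results concern exponents, and the time at which they set in depends on the input. The lower bounds apply to the full nonparametric class, so a fixed parametric family may be learnt faster. Two questions remain open: whether Theorem~\ref{thm:law}{\bf (ii)} extends from polynomially small noise to exactly noiseless outputs, and whether the Volterra kernel matches \eqref{eq:radius} for all inputs of infinite entropy.

\appendix

\subsection{Two counting principles}

A statement holds for most $t$ exactly when it fails at $o(n)$ times of $I_n$, as $n\to\infty$ through the powers of two. We use the following facts repeatedly.

\smallskip\noindent{\bf (C1)} If random sets $D_n\subset I_n$ satisfy $\E|D_n|=O(n^{1-c})$ for some $c>0$, then $|D_n|=o(n)$ almost surely. Indeed, the sum of $|D_n|/n$ over the powers of two has finite mean.

\smallskip\noindent{\bf (C2)} Let $\bZ$ be stationary and ergodic, and let $E_k\subset Q^{\Z_-}$ be Borel sets such that, almost surely, $\bZ^0\in E_k$ for all large $k$. Then, almost surely, for every sequence $k(n)\to\infty$ we have $\bZ^t\in E_{k(n)}$ for all but $o(n)$ times $t\in I_n$. This follows from Birkhoff's theorem applied to the countably many sets $\bigcap_{k\ge k_0}E_k$, whose probabilities tend to one.

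\subsection{Ridge regression and stacking}

Let $I$ be a set of at most $n$ times. For $t\in I$, let $y_t\in\R$ and let $\phi_t$ be a vector of norm at most $R$ in a real Hilbert space. Put $A_t=\alpha\mathbb I+\sum_{s\in I,\,s<t}\phi_s\otimes\phi_s$. In terms of these features, the quantities \eqref{eq:ridge} are
\begin{equation*}
p_t=\sum_{s\in I,\,s<t}w_{st}\,y_s,\qquad w_{st}=\langle\phi_s,A_t^{-1}\phi_t\rangle,\qquad\ell_t=\langle\phi_t,A_t^{-1}\phi_t\rangle.
\end{equation*}
Part {\bf (i)} of the next lemma is the identity of~\cite{ZK}, and part {\bf (iii)} is a version of the usual determinant bound~\cite[Section 11.7]{CBL}.

\begin{lemma}\label{lem:ridge}
The following statements hold.
\begin{enumerate}[label={\bf (\roman*)}]
\item $\displaystyle\sum_{t\in I}\frac{(y_t-p_t)^2}{1+\ell_t}=\min_{\bW}\Big\{\sum_{t\in I}(y_t-\langle\bW,\phi_t\rangle)^2+\alpha\|\bW\|^2\Big\}$.
\item $\sum_sw_{st}^2\le\ell_t$.
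\item If $J\subset I$ and $V$ is a finite-dimensional subspace with $\operatorname{dist}(\phi_t,V)\le\sqrt{\alpha/n}$ for all $t\in J$, then
\begin{equation*}
\sum_{t\in J}\min(1,\ell_t)\le2\dim V\,\log(1+nR^2/\alpha)+2.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf (i)} Both sides equal $\alpha\,\mathbf y^\top(\mathcal K+\alpha\mathbb I)^{-1}\mathbf y$, where $\mathcal K$ is the full Gram matrix. On the right this is the value of the ridge problem. On the left it results from Gaussian elimination in $\mathcal K+\alpha\mathbb I$: by \eqref{eq:ridge}, the pivots are $\alpha(1+\ell_t)$ and the transformed entries of $\mathbf y$ are $y_t-p_t$.

{\bf (ii)} The sum equals $\langle A_t^{-1}\phi_t,(A_t-\alpha\mathbb I)A_t^{-1}\phi_t\rangle\le\ell_t$.

{\bf (iii)} Deleting the times outside $J$ can only increase the leverages, so assume that $J=I$. We work in the span of $V$ and the $\phi_t$. The determinant formula for rank-one updates gives
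$\sum_t\log(1+\ell_t)=\log\det(\mathbb I+\alpha^{-1}\sum_t\phi_t\otimes\phi_t)$.
Apply Hadamard's inequality in an orthonormal basis that extends a basis of $V$. Each direction in $V$ contributes at most $\log(1+nR^2/\alpha)$. The other directions contribute at most $\alpha^{-1}\sum_t\operatorname{dist}(\phi_t,V)^2\le1$ in total. Finally, $\min(1,x)\le2\log(1+x)$ for $x\ge0$.
\end{proof}

\begin{lemma}[Stacking]\label{lem:stack}
Fix a deterministic input $\bz$ and a bounded functional $H$, and put $f_t=H(\bz^t)$. Let $j\ge\sup|H|$, $i\le m$, $\theta\in\{1,1/2,1/4,\ldots,1/n\}$, and $S=\{t\in I_n\mid\ell_{i,t}\le\theta\}$. There is a random set $B\subset I_n$, always of size at most $n^{o(1)}$, such that the Volterra forecaster satisfies
\begin{equation*}
\E\sum_{t\in S\setminus B}e_t^2\le2\,\E\sum_{t\in S}(p_{i,t}-f_t)^2+n^{-2a+o(1)}.
\end{equation*}
\end{lemma}

\begin{proof}
The types divide $I_n$ into at most $(j+2)^m=n^{o(1)}$ deterministic classes, and $S$ is a union of classes. Let $p'_t$ and $\ell'_t$ be the unclipped prediction and the leverage of the second regression. On each class $U$, Lemma~\ref{lem:ridge}{\bf (iii)} with $V=\R^m$ gives
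\begin{equation*}
\sum_{t\in U}\min(1,\ell'_t)\le2m\log(1+n^{j+1}mj^2)+2=n^{o(1)}.
\end{equation*}
Hence $B=\{t\mid\ell'_t>1\}$ has size at most $n^{o(1)}$.

Now apply Lemma~\ref{lem:ridge}{\bf (i)} on $U$, bounding the minimum by its value at the $i$th basis vector, and take expectations. The variables $\phi'_t$, $p'_t$, and $\ell'_t$ are independent of $\xi_t$, and clipping does not increase the distance to $f_t$. If $v_t\le\sigma^2n^{-2a}$ is the variance of the noise at time $t$, we obtain
\begin{equation*}
\E\sum_{t\in U}\frac{(p'_t-f_t)^2+v_t}{1+\ell'_t}\le\E\sum_{t\in U}\big((p_{i,t}-f_t)^2+v_t\big)+n^{-j}.
\end{equation*}
Since $v_t-v_t/(1+\ell'_t)\le v_t\min(1,\ell'_t)$, the noise terms on the two sides differ by at most $n^{-2a+o(1)}$. Outside $B$ we have $e_t^2\le2(p'_t-f_t)^2/(1+\ell'_t)$. Summing over the classes in $S$ proves the claim.
\end{proof}

\subsection{Approximation by the Volterra reservoir}

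We first need readouts whose norms are controlled.

\begin{lemma}\label{lem:readout}
There is a constant $L=L(\gamma,r,d)>0$, with $L=O(r^{-1}\log(1/r))$ as $r\to0$, that has the following property. If $\|H\|_{\gamma,r}\le1$ and $k\ge1$, then there is a vector $\bW$ such that $\langle\bW,\Phi_\lambda(\bz)\rangle$ depends only on $\pi_k\bz$ and
\begin{equation*}
\sup_{\bz}|H(\bz)-\langle\bW,\Phi_\lambda(\bz)\rangle|\le2e^{-\gamma k},\qquad\|\bW\|\le\lambda^{-k}e^{Lk}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\rho=1+r/2$. The map $w\mapsto(w+w^{-1})/2$ sends the annulus $\rho^{-1}\le|w|\le\rho$ into $\Omega_r$. Cauchy's estimates on the product of these annuli show that the tensor Chebyshev expansion $H_k=\sum_\nu c_\nu T_\nu$ has real coefficients with $|c_\nu|\le2^{dk}\rho^{-|\nu|}$, where $|\nu|$ is the total degree. Hence
\begin{equation*}
\sum_\nu|c_\nu|\rho^{|\nu|/2}\le C_0^{dk},\qquad C_0=2/(1-\rho^{-1/2}).
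\end{equation*}
Put $\mu=2(\gamma+d\log C_0)/\log\rho$. Dropping the terms with $|\nu|>\mu k$ changes $H_k$ on $Q^k$ by at most $C_0^{dk}\rho^{-\mu k/2}=e^{-\gamma k}$.

By the three-term recurrence, the absolute values of the monomial coefficients of $T_\nu$ sum to at most $3^{|\nu|}$. A monomial of degree $l$ in $\pi_k\bz$ equals $\lambda^{-k}\tau^{-l}$ times a coordinate of \eqref{eq:Phi} in the canonical orthonormal basis. The truncated expansion is therefore a readout of norm at most $\lambda^{-k}C_0^{dk}(3/\tau)^{\mu k}$. Take $L=d\log C_0+\mu\log(3/\tau)$.
\end{proof}

Next we bound the dimension that the states occupy. For $\eta>0$, let
\begin{equation*}
\psi(\eta)=\eta\log(1+d/\eta)+d\log(1+\eta/d).
\end{equation*}
Then $\psi(\eta)\to0$ as $\eta\to0$, and $\psi(\eta)\le d+d\log(1+\eta/d)$.

\begin{lemma}\label{lem:taylor}
Let $f$ be a holomorphic map from $\Omega_r^{dk}$ to a Hilbert space, bounded by $C$. Let $S\subset Q^k$ have diameter at most $\delta\le r/2$, and let $\bu_S\in S$. The Taylor polynomial of $f$ at $\bu_S$ of degree $\lfloor\eta k\rfloor$ has at most $e^{k\psi(\eta)}$ coefficients, and it differs from $f$ on $S$ by at most $2C(\delta/r)^{\eta k}$.
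\end{lemma}

\begin{proof}
For $\bu\in S$, the map $\zeta\mapsto f(\bu_S+\zeta(\bu-\bu_S))$ is holomorphic and bounded by $C$ on $|\zeta|<r/\delta$. Its $l$th Taylor coefficient thus has norm at most $C(\delta/r)^l$. Summing over $l>\eta k$ gives the error bound. With $l=\lfloor\eta k\rfloor$ and $x=\eta/(d+\eta)$, the number of monomials is $\binom{dk+l}l\le x^{-l}(1-x)^{-dk}\le e^{k\psi(\eta)}$.
\end{proof}

Let $\Phi_\lambda^k(\bz)$ be the part of \eqref{eq:Phi} with $l\le k$. It depends only on $\pi_k\bz$. We write $P_V$ for the orthogonal projection onto $V$.

\begin{lemma}\label{lem:states}
Let $\mathcal S$ be a finite family of subsets of $Q^k$ of diameter at most $\delta\le1/2$. There is a subspace $V$ with $\dim V\le|\mathcal S|\,e^{k\psi(\log\lambda/\log\delta)}$ such that
\begin{equation*}
\|\Phi_\lambda(\bz)-P_V\Phi_\lambda^k(\bz)\|\le5(2\lambda)^k\qquad\text{whenever $\pi_k\bz$ lies in a member of }\mathcal S.
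\end{equation*}
\end{lemma}

\begin{proof}
For $\bu\in\Omega_1^d$ we have $\tau^2\|\bu\|^2\le4/9$, so $\widetilde\bu$ is holomorphic in $\bu$ and $\|\widetilde\bu\|^2=(1-\tau^2\|\bu\|^2)^{-1}\le4$. The $l$th term of \eqref{eq:Phi} has norm at most $(2\lambda)^l$, and $2\lambda\le1/2$. Thus $\|\Phi_\lambda-\Phi_\lambda^k\|\le(2\lambda)^k$, and $\Phi_\lambda^k$ extends holomorphically to $\Omega_1^{dk}$ with norm at most $2$. Apply Lemma~\ref{lem:taylor} on each member of $\mathcal S$, with $r=1$ and $\eta=\log\lambda/\log\delta$. Let $V$ be the span of all the Taylor coefficients, which are real vectors. Then $\operatorname{dist}(\Phi_\lambda^k(\bz),V)\le4\lambda^k$.
\end{proof}

\subsection{The upper bound for a covered input}

We say that $\bz\in Q^{\Z}$ is {\bfi $(g,\delta)$-covered} if there are families $\mathcal S_k$ of subsets of $Q^k$ of diameter at most $\delta$, with $|\mathcal S_k|\le e^{gk}$ for large $k$, that have the following property. For every sequence $k(n)\to\infty$, the window $\pi_{k(n)}\bz^t$ lies in a member of $\mathcal S_{k(n)}$ for all but $o(n)$ times $t\in I_n$. We say that $\bz$ is {\bfi fully covered} if there are no exceptional times for large $n$.

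Let $\delta\le1/2$ and let $L$ be as in Lemma~\ref{lem:readout}. We consider numbers $\bar h>0$ and $0<\epsilon\le1$, and a rational $\lambda$, such that
\begin{align}
\epsilon\log(1/\lambda)&\ge L+2\gamma+\bar h+4,\label{eq:F1}\\
(1+\epsilon)\big(g+\psi(\log\lambda/\log\delta)\big)&<\bar h.\label{eq:F2}
\end{align}
Write $\Lambda=\log(1/\lambda)$ and $k'=\lceil(1+\epsilon)k\rceil$. Since $(1+\epsilon)\log2\le2$, condition \eqref{eq:F1} implies
\begin{equation}\label{eq:tail}
(2\lambda)^{k'}\le e^{-(\Lambda+L+2\gamma+\bar h+2)k}.
\end{equation}

\begin{proposition}\label{prop:upper}
Let $\bz$ be a deterministic $(g,\delta)$-covered input, and assume \eqref{eq:F1} and \eqref{eq:F2}. Then the Volterra forecaster attains on $\cA(\gamma,r)$ every exponent $0<\beta<\gamma\chi(\bar h)$. If $a=0$ and $\bz$ is fully covered, then also $R_T=O(T^{-2\beta})$.
\end{proposition}

\begin{proof}
Let $H\in\cA(\gamma,r)$, $f_t=H(\bz^t)$, and $\chi=\chi(\bar h)$. The definition of $\chi$ gives
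\begin{equation}\label{eq:chi}
\chi\bar h\le1,\qquad\chi\bar h-2a\le1-2\gamma\chi,\qquad1\le\chi(2\gamma+\bar h).
\end{equation}
Choose a rational $q$ with $\Lambda+L+\gamma\le q/(2\chi)\le\Lambda+L+\gamma+1$. The pair $(\lambda,q)$ is in use in all late epochs. Let $p_t$ and $\ell_t$ be its predictions and leverages, and put $\alpha=n^{-q}$ and $k=\lceil\chi\log n\rceil$. For large $n$ we have $k'\le n$, so the zero padding in $\phi_t$ does not affect the windows below.

{\it Step 1: bias and leverage.} Lemma~\ref{lem:readout} gives $\bW$ with $|f_t-\langle\bW,\phi_t\rangle|=O(n^{-\gamma\chi})$ on $I_n$ and $\alpha\|\bW\|^2=O(n^{-2\gamma\chi})$. Let $p_t^0$ be the ridge prediction computed from the noiseless outputs $f_s$. By Lemma~\ref{lem:ridge}{\bf (i)},
\begin{equation}\label{eq:bias}
\sum_{t\in I_n}\frac{(p_t^0-f_t)^2}{1+\ell_t}=O(n^{1-2\gamma\chi}).
\end{equation}
Let $J_n$ be the set of $t\in I_n$ for which $\pi_{k'}\bz^t$ lies in a member of $\mathcal S_{k'}$, so that $|J_n|=n-o(n)$. Let $V$ be the subspace that Lemma~\ref{lem:states} associates with $\mathcal S_{k'}$. By \eqref{eq:chi}, $(q+1)/2\le\chi(\Lambda+L+2\gamma+\bar h+1)$. Therefore \eqref{eq:tail} gives $\operatorname{dist}(\phi_t,V)\le5n^{-\chi}\sqrt{\alpha/n}$ for $t\in J_n$. By \eqref{eq:F2}, $\dim V=O(n^{\chi\bar h-2c})$ for some $0<c<\chi\bar h/2$. Since $\|\phi_t\|\le2$, Lemma~\ref{lem:ridge}{\bf (iii)} yields
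\begin{equation}\label{eq:lev}
\sum_{t\in J_n}\min(1,\ell_t)=O(n^{\chi\bar h-c}).
\end{equation}

{\it Step 2: the error at most times.} Let $\theta$ be the power of two in $[n^{\chi\bar h-1},2n^{\chi\bar h-1})$. Then $1/n\le\theta\le1$. Put $S=\{t\in I_n\mid\ell_t\le\theta\}$. By \eqref{eq:lev}, $|J_n\setminus S|=O(n^{1-c})$, so $|S|=n-o(n)$. Lemma~\ref{lem:ridge}{\bf (ii)}, \eqref{eq:bias}, and \eqref{eq:chi} give
\begin{equation}\label{eq:first}
\E\sum_{t\in S}(p_t-f_t)^2\le\sum_{t\in S}\big((p_t^0-f_t)^2+\sigma^2n^{-2a}\ell_t\big)=O(n^{1-2\gamma\chi}).
\end{equation}
Lemma~\ref{lem:stack} and \eqref{eq:chi} then give $\E\sum_{t\in S\setminus B}e_t^2\le n^{1-2\gamma\chi+o(1)}$. The expected number of $t\in S\setminus B$ with $|e_t|>t^{-\beta}$ is thus at most $n^{1-2(\gamma\chi-\beta)+o(1)}$. The first claim follows from {\bf (C1)}.

{\it Step 3: the mean squared error.} If $a=0$ and $J_n=I_n$, then $\chi\bar h=1-2\gamma\chi$, and we take $\theta=1$ instead. By \eqref{eq:lev}, both $\sum_{t\in S}\ell_t$ and $|I_n\setminus S|$ are $O(n^{1-2\gamma\chi})$. Hence \eqref{eq:first} still holds. On $B\cup(I_n\setminus S)$ we use $|e_t|\le2j$. This gives $\E\sum_{t\in I_n}e_t^2\le n^{1-2\gamma\chi+o(1)}$, and it remains to sum over the epochs.
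\end{proof}

\subsection{Approximate returns and random analytic filters}

For $b>0$ and a window length $k$, write
\begin{equation*}
c_{st}=\exp\big(-b\|\pi_k\bZ^s-\pi_k\bZ^t\|^2\big).
\end{equation*}
The first lemma says that entropy prevents a window from resembling many of its predecessors.

\begin{lemma}\label{lem:rec}
For every $\epsilon>0$ there is $\kappa=\kappa(\epsilon,d)$ with the following property. Let $\bZ$ be stationary and ergodic, let $\delta>0$ and $b=\kappa/\delta^2$, and let $(n_k)$ be any sequence of positive integers. Then, almost surely, for all large $k$,
\begin{equation*}
\sum_{l=1}^{n_k}c_{-l,0}\le n_k\,e^{-(h_\delta-\epsilon)k}.
\end{equation*}
\end{lemma}

\begin{proof}
Choose $A>0$ with $\sum_{x\in\Z^d}e^{-A|x|_1}\le e^{\epsilon/4}$, where $|x|_1=\sum_i|x_i|$. Then choose $0<\rho\le1/2$ with $3Ad\rho\le\epsilon/4$, and put $\kappa=A/\rho^2$. For $y\in[0,\delta)$, call a real number {\it marginal} if its distance to the grid $y+\delta\Z$ is less than $\rho\delta$. By averaging over $y$, we can fix $y$ so that $\bZ_0$ has at most $2d\rho$ marginal coordinates in expectation. Put $[u]=\lfloor(u-y)/\delta\rfloor$. For all real $u$ and $v$,
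\begin{equation}\label{eq:marginal}
A\,\big|[u]-[v]\big|\le b(u-v)^2+A\,\mathbf 1\{u\text{ is marginal}\}.
\end{equation}
Indeed, let $i=|[u]-[v]|$. If $i=1$ and $u$ is not marginal, then $|u-v|\ge\rho\delta$. If $i\ge2$, then $b(u-v)^2\ge\kappa(i-1)^2\ge Ai$.

Applying $[\,\cdot\,]$ to each coordinate gives a finite-valued stationary ergodic process $X_t=[\bZ_t]$ with entropy rate at least $h_\delta$. Let $m_k$ be the number of marginal coordinates of $\pi_k\bZ^0$. By \eqref{eq:marginal}, the sum in the statement is at most $e^{Am_k}\Gamma_k$, where
\begin{equation*}
\Gamma_k=\sum_{l=1}^{n_k}\ \prod_{t=-k+1}^0e^{-A|X_t-X_{t-l}|_1}.
\end{equation*}
Let $P_t$ be the conditional probability of the realized value of $X_t$ given $(X_s)_{s<t}$. Since $X_{t-l}$ is a function of that past,
\begin{equation*}
\E\big[e^{-A|X_t-X_{t-l}|_1}/P_t\ \big|\ (X_s)_{s<t}\big]\le\sum_{x\in\Z^d}e^{-A|x|_1}\le e^{\epsilon/4}.
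\end{equation*}
Successive conditioning gives $\E[\Gamma_k/\prod_{t=-k+1}^0P_t]\le n_ke^{\epsilon k/4}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\Gamma_k\le n_ke^{\epsilon k/2}\prod_tP_t$ for large $k$. The entropy rate of $X$ is $\E[-\log P_0]$. Birkhoff's theorem for the inverse shift thus gives $\prod_tP_t\le e^{-(h_\delta-\epsilon/4)k}$ and $m_k\le3d\rho k$ for large $k$. Multiplying these bounds proves the lemma.
\end{proof}

Let $\chi>0$ and $k=\lceil\chi\log n\rceil$. Take $n_k=\lfloor2e^{k/\chi}\rfloor\ge2n$ in the lemma and apply {\bf (C2)}. For $b=\kappa/\delta^2$ we find that, almost surely,
\begin{equation}\label{eq:returns}
\sum_{s=1}^{t-1}c_{st}=O\big(n^{1-\chi(h_\delta-\epsilon)}\big)\qquad\text{uniformly over all but $o(n)$ times }t\in I_n.
\end{equation}

We now construct the filters used in the lower bounds. With independent standard Gaussian variables $g_{k,\nu}$, also independent of the input and the noise, define
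\begin{equation*}
G_k(\bu)=e^{-b\sum_iu_i^2}\sum_{\nu}g_{k,\nu}\frac{(2b)^{|\nu|/2}}{\sqrt{\nu!}}\,\bu^\nu,\qquad\bu\in\mathbb C^{dk},
\end{equation*}
where $\nu$ runs over all multi-indices. Almost surely $G_k$ is entire. On $\R^{dk}$ it is a real Gaussian field with covariance $e^{-b\|\bu-\bu'\|^2}$, and $\E|G_k(\bu)|^2=e^{4b\|\operatorname{Im}\bu\|^2}$ on $\mathbb C^{dk}$.

\begin{lemma}\label{lem:sup}
The variable $M_k=\sup_{\Omega_r^{dk}}|G_k|$ satisfies $(\E M_k^2)^{1/2}\le C_r\sqrt{dk}\,e^{8bdr^2k}$, where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
Let $D=dk$, and define $\Omega_{2r}$ by the same formula as $\Omega_r$. The submean inequality on polydiscs of radius $r$ gives $M_k^{2D}\le(\pi r^2)^{-D}\int_{\Omega_{2r}^D}|G_k|^{2D}$. For $\bu\in\Omega_{2r}^D$, the real and imaginary parts of $G_k(\bu)$ are centered Gaussian variables with standard deviation at most $e^{8br^2D}$. Hence $(\E|G_k(\bu)|^{2D})^{1/(2D)}\le2\sqrt{2D}\,e^{8br^2D}$, and
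\begin{equation*}
(\E M_k^2)^{1/2}\le(\E M_k^{2D})^{1/(2D)}\le\Big(\frac{\operatorname{area}\Omega_{2r}}{\pi r^2}\Big)^{1/2}2\sqrt{2D}\,e^{8br^2D}.\qedhere
\end{equation*}
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\gamma'>\gamma+8bdr^2$, $\chi>0$, and $k=\lceil\chi\log n\rceil$. Suppose that, almost surely,
\begin{equation}\label{eq:hyp}
n^{2a}\sum_{s=1}^{t-1}c_{st}=O(n^{2\gamma'\chi})\qquad\text{uniformly over all but $o(n)$ times }t\in I_n.
\end{equation}
Then, for every forecaster and every $\beta>\gamma'\chi$, there is $H\in\cA(\gamma,r)$ such that, almost surely, $|e_t|>t^{-\beta}$ for most $t$.
\end{proposition}

\begin{proof}
Draw the filter at random, as $H=\sum_{l\ge1}e^{-\gamma'l}\,G_l\circ\pi_l$. The definition of the norm gives
\begin{equation}\label{eq:Gnorm}
\|G_l\circ\pi_l\|_{\gamma,r}\le2e^{\gamma l}M_l.
\end{equation}
By Lemma~\ref{lem:sup}, $\sum_le^{(\gamma-\gamma')l}M_l$ has finite mean. Thus $H\in\cA(\gamma,r)$ almost surely.

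Condition on $\bZ$, fix $t\in I_n$, and put $X=e^{-\gamma'k}G_k(\pi_k\bZ^t)$. The variables $U_s=H(\bZ^s)-c_{st}X$, $1\le s\le t$, are jointly Gaussian with $X$ and uncorrelated with it, so they are independent of $X$. Given them, the past outputs amount to the observations $c_{st}X+\sigma s^{-a}\xi_s$, $s<t$, while $H(\bZ^t)=X+U_t$. Hence, given the $U_s$ and the past outputs, $H(\bZ^t)$ is Gaussian with inverse variance
\begin{equation*}
e^{2\gamma'k}+\sigma^{-2}\sum_{s=1}^{t-1}s^{2a}c_{st}^2.
\end{equation*}
Since $c_{st}\le1$, this is $O(n^{2\gamma'\chi})$ at the times in \eqref{eq:hyp}. The forecast $\widehat Y_t$ is a function of the conditioning variables. Bounding the Gaussian density by its maximum, we get
$\PP(|e_t|\le t^{-\beta}\mid\bZ)=O(n^{\gamma'\chi-\beta})$ at these times. By {\bf (C1)}, almost surely $|e_t|>t^{-\beta}$ for most $t$. By Fubini's theorem, almost every realization of $H$ has the stated property.
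\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}

{\bf (i)} We may assume that $h<\infty$. Let $H\in\cA(\gamma,r)$, and choose the parameters in the following order.
\begin{itemize}
\item Take $\bar h>h$ with $\beta<\gamma\chi(\bar h)$.
\item Take $0<\epsilon\le1$ with $(1+\epsilon)(h+2\epsilon)<\bar h$, and put $g=h+\epsilon$.
\item Take a rational $\lambda$ that satisfies \eqref{eq:F1}.
\item Take $\delta\le1/2$ so small that $\psi(\log\lambda/\log\delta)\le\epsilon$. Then \eqref{eq:F2} holds.
\end{itemize}
Let $\cP$ be a partition with cells of diameter at most $\delta$. Let $\mathcal S_k$ consist of the cells of $\cP^k$ of probability at least $e^{-gk}$, so that $|\mathcal S_k|\le e^{gk}$. We have $h(\cP)\le h<g$, however small $\delta$ is. The Shannon--McMillan--Breiman theorem and {\bf (C2)} show that almost every path of $\bZ$ is $(g,\delta)$-covered. Since the noise is independent of $\bZ$, Proposition~\ref{prop:upper} applies conditionally on the path.

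{\bf (ii)} Choose $\chi>\chi(h)$ and $\gamma'>\gamma$ with $\gamma'\chi<\beta$. By \eqref{eq:hfacts}, there are $\delta,\epsilon>0$ such that $g=h_\delta-\epsilon$ satisfies
\begin{equation*}
\chi(2\gamma+g)>1+2a\qquad\text{or}\qquad\chi g>1.
\end{equation*}
In the first case, take $b=\kappa/\delta^2$. Then \eqref{eq:returns} implies \eqref{eq:hyp}, because $2a+1-\chi g<2\gamma\chi$. In the second case, take $b=p\kappa/\delta^2$, where $p\ge1$ and $p(\chi g-1)\ge2a$. This raises each term of \eqref{eq:returns} to the power $p$. Since $\sum x_s^p\le(\sum x_s)^p$ for nonnegative $x_s$, the new sum is $O(n^{-2a})$, and \eqref{eq:hyp} holds again. In both cases, choose $r$ so small that $\gamma+8bdr^2<\gamma'$, and apply Proposition~\ref{prop:lower}.\quad$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:radius}}\label{app:radius}

{\it Upper bound on $\beta^*$.} Given $\epsilon>0$, take $\kappa$ from Lemma~\ref{lem:rec} and an integer $c$ with $8\kappa d/c^2<\epsilon$. Put $\delta=cr$, $b=\kappa/\delta^2$, $\gamma'=\gamma+\epsilon$, and $\chi=1/(2\gamma+h_{cr})$. Then $\gamma'>\gamma+8bdr^2$, and the exponent in \eqref{eq:returns} equals $\chi(2\gamma+\epsilon)\le2\gamma'\chi$. Proposition~\ref{prop:lower} gives
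\begin{equation}\label{eq:up}
\beta^*(\gamma,r)\le\frac{\gamma+\epsilon}{2\gamma+h_{cr}},
\end{equation}
where $c$ does not depend on $r$.

{\it Lower bound on $\beta^*$.} Put $g=h_{r/2}+1$, and take a partition $\cP$ with cells of diameter at most $r/2$ and $h(\cP)<g$. Let
\begin{equation*}
\eta=\gamma/\log2,\qquad\bar h=g+\psi(\eta)+1,\qquad\chi=\chi(\bar h),\qquad k=\lceil\chi\log n\rceil.
\end{equation*}
Pick a point $\bu_S$ in each cell $S$ of $\cP^k$. On $I_n$, run a ridge regression with penalty $\alpha=n^{-j}$ on the features
\begin{equation*}
\mathbf 1_S(\bu)\,(\bu-\bu_S)^\nu,\qquad S\in\cP^k,\quad|\nu|\le\eta k,\qquad\text{where }\bu=\pi_k\bZ^t.
\end{equation*}
By Lemma~\ref{lem:taylor}, each $H\in\cA(\gamma,r)$ is uniformly within $O(e^{-\gamma k})$ of a linear combination of these features. Its coefficients are $O(r^{-\eta k})$ by Cauchy's estimates. The readout and the feature vectors thus have norm $n^{O(1)}$, and Lemma~\ref{lem:ridge}{\bf (i)} gives \eqref{eq:bias}.

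As in Appendix~\ref{app:law}, almost surely all but $o(n)$ of the windows lie in at most $e^{gk}$ cells. Their feature vectors span a space of dimension at most $e^{(\bar h-1)k}$, so Lemma~\ref{lem:ridge}{\bf (iii)} gives \eqref{eq:lev}. Step~2 of the proof of Proposition~\ref{prop:upper} now yields \eqref{eq:first}. By Markov's inequality and {\bf (C1)}, this regression attains every exponent below $\gamma\chi$. Using also \eqref{eq:hfacts} and Theorem~\ref{thm:law}{\bf (i)}, we obtain
\begin{equation}\label{eq:low}
\beta^*(\gamma,r)\ge\frac{\gamma}{2\gamma+\min\{h,\ h_r+C\}}>0,\qquad C=d\log2+\psi(\gamma/\log2)+2.
\end{equation}

By \eqref{eq:hfacts}, the denominators in \eqref{eq:up} and \eqref{eq:low} are asymptotic to $2\gamma+h_r$ as $r\to0$, whether $h$ is finite or not. Since $\epsilon$ is arbitrary, \eqref{eq:radius} follows.

{\it The Volterra forecaster.} Every input is fully $(d\log4,1/2)$-covered, by the cubes of side $1/2$. Fix $0<\epsilon\le1$ and put $\bar h=(1+2\epsilon)d\log(1/r)$. By Lemma~\ref{lem:readout}, condition \eqref{eq:F1} can be met with $\log(1/\lambda)=O(r^{-1}\log(1/r))$. For $\delta=1/2$ we then have $\psi(\log\lambda/\log\delta)\le(1+o(1))\,d\log(1/r)$, so \eqref{eq:F2} holds for small $r$. Proposition~\ref{prop:upper} gives every exponent below $\gamma/(2\gamma+\bar h)$, and $\epsilon$ is arbitrary.\quad$\blacksquare$

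\subsection{Proof of Theorem~\ref{thm:top}}\label{app:top}

Given $r$ and $\bar h>\htop$, choose $\epsilon$, $g$, $\lambda$, and $\delta$ as in Appendix~\ref{app:law}, with $\htop$ in place of $h$. For large $k$, the windows of length $k$ of $\Sigma$ are covered by a family $\mathcal S_k$ of at most $e^{gk}$ sets of diameter at most $\delta$.

{\bf (i)} Every $\bz\in\Sigma$ is fully $(g,\delta)$-covered, so the first claim follows from Proposition~\ref{prop:upper}. For the second, the variational principle gives a stationary ergodic process with paths in $\Sigma$ and $\gamma/(2\gamma+h)<\beta$. By Theorem~\ref{thm:law}{\bf (ii)} and Fubini's theorem, there are $H\in\cA(\gamma)$ and $\bz\in\Sigma$ such that, almost surely, $|e_t|>t^{-\beta}$ for most $t$. The expected fraction of times $t\le T$ with $e_t^2>T^{-2\beta}$ then tends to one.

{\bf (ii)} {\it Upper bound.} Let $k=\lceil\gamma^{-1}\log(3/\Delta)\rceil$, and let $V$ be the subspace that Lemma~\ref{lem:states} associates with $\mathcal S_{k'}$. If $\|H\|_{\gamma,r}\le1$ and $\bz\in\Sigma$, then Lemma~\ref{lem:readout} and \eqref{eq:tail} give
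\begin{equation*}
\big|H(\bz^0)-\langle\bW,P_V\Phi_\lambda^{k'}(\bz^0)\rangle\big|\le2e^{-\gamma k}+5\lambda^{-k}e^{Lk}(2\lambda)^{k'}\le3e^{-\gamma k}\le\Delta.
\end{equation*}
The pair $(\pi_{k'}\bz^t,P_V\Phi_\lambda^{k'}(\bz^t))\in Q^{k'}\times V$ is the state of a reservoir. Its state map shifts the new input into the first component and recomputes the second component from the first. By \eqref{eq:F2}, its dimension is at most $dk'+e^{\bar hk}$ for small $\Delta$. The upper limit is therefore at most $\bar h/\gamma$, for every $\bar h>\htop$.

{\it Lower bound.} We may assume that $\htop>0$. Let now $0<g<\htop$ and $\gamma'>\gamma$. By the variational principle and \eqref{eq:hfacts}, there are a stationary ergodic process with paths in $\Sigma$ and numbers $\delta,\epsilon>0$ with $h_\delta-\epsilon\ge g$. Put $b=\kappa/\delta^2$, and let $r$ be so small that $\gamma+8bdr^2<\gamma'$. For small $\Delta$, set
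\begin{equation*}
k=\big\lfloor\log(1/(2\Delta))/\gamma'\big\rfloor,\qquad n_k=\lfloor e^{gk}\rfloor.
\end{equation*}
By Lemma~\ref{lem:rec}, the event $\sum_{l=1}^{n_k}c_{-l,0}\le1$ has probability at least $1/2$ for large $k$. By stationarity, there are a path $\bz\in\Sigma$ and a set $U\subset\{1,\ldots,n_k\}$ with $|U|\ge n_k/2$ such that $\sum_{1\le s<t}c_{st}\le1$ for all $t\in U$. The matrix $\mathsf C=(c_{st})_{s,t\in U}$ has unit diagonal, and the sum of its squared entries is at most $3|U|$. It is the covariance matrix of the Gaussian vector $\mathbf v=(G_k(\pi_k\bz^t))_{t\in U}$.

Take a reservoir of dimension $N=N_{\gamma,r}(\Delta)$ with the strong universality property. The values of its linear readouts at the times in $U$ form a fixed subspace of $\R^U$ of dimension at most $N$. Let $P$ be the orthogonal projection onto it. By \eqref{eq:Gnorm} and the shift invariance of $\Sigma$, some vector of this subspace is within $2\Delta e^{\gamma k}M_k$ of $\mathbf v$ in each coordinate. The Cauchy--Schwarz inequality gives $\operatorname{tr}(P\mathsf C)\le\sqrt{3N|U|}$. Together with Lemma~\ref{lem:sup}, this shows that, for large $k$,
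\begin{equation*}
|U|-\sqrt{3N|U|}\le\E\|\mathbf v-P\mathbf v\|^2\le4\Delta^2e^{2\gamma k}\,\E M_k^2\,|U|\le\Delta^2e^{2\gamma'k}|U|\le|U|/4.
\end{equation*}
Hence $N\ge3|U|/16\ge3n_k/32$. The lower limit in the statement is therefore at least $g/\gamma'$ for all small $r$. Letting $g\uparrow\htop$ and $\gamma'\downarrow\gamma$ completes the proof.\quad$\blacksquare$

\end{document}
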